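# Sampling Expressive Graph Neural Networks with a Limited Node Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are often trained on induced subgraphs of a large target graph. Recent samplers aim to retain expressivity through two proxies, the rank and the trace of the Laplacian. We ask how many nodes are needed to retain expressivity itself. For *convolutions* with $K$ taps and $d$ input features, using the adjacency matrix or the combinatorial Laplacian, the worst-case answer is exactly $dK(K+1)/2$. This many nodes preserve the dimension of the output space on every graph, and on some graphs no smaller sample does. For *message-passing networks* of unrestricted depth and width, we count distinguishable node classes. Retaining $c$ classes takes exactly $c(c+1)/2$ nodes in the worst case over targets with at least $Cc^9$ classes, where $C$ is an absolute constant. At most $Cc^9$ nodes are needed on any target with at least $c$ classes. Finally, we give graphs with stationary features on which sampling by feature variance attains the largest possible trace and rank with high probability, yet confines single-feature Laplacian convolutions to two dimensions. Uniform sampling retains a dimension linear in the sample size on the same graphs.

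## I. Introduction

Graph neural networks (GNNs) have weights that do not depend on the size of the graph. They can therefore be trained on a small subgraph and deployed on a large one, a practice supported by transferability theory [2]. The subgraph must be rich enough for training to be informative. If two filters produce the same output on it, no training loss computed from that output can tell them apart.

Wang, Ma, Mateos, and Ruiz [1] make this concern the objective of sampling. They observe that the outputs of a single-feature convolution span at most $r+1$ dimensions when the graph shift has rank $r$. They then take the Laplacian trace as a surrogate for rank, and design feature-driven samplers to keep it large. The rank bound leaves open whether $K$ well-chosen nodes always support $K$ independent filter taps. It also leaves open whether any number of nodes independent of the target size does. We settle both questions.

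**Related work and the remaining question.** The distinguishing power of message-passing GNNs on a given graph is characterized by color refinement [3], [4]. Bollen *et al.* [5] use this to compress a graph to one node per color, but their output is a directed multigraph rather than an induced subgraph. Zhang *et al.* [6] enlarge the filter family on a given subgraph, and Misra *et al.* [7] study deleting nodes to *reduce* the number of distinct eigenvalues. The closest combinatorial work, by Bukh and Sudakov [8] and Jenssen *et al.* [9], finds induced subgraphs with many distinct degrees. We are not aware of earlier work that determines the size of an induced subgraph needed for either notion of expressivity studied here.

**Approach, contributions, and outline.** We treat expressivity as the nonvanishing of a polynomial in the node-selection variables, and work at two levels.

At the *convolution* level (Section III), we prove that the worst-case budget is exactly $dK(K+1)/2$ for the adjacency and combinatorial Laplacian shifts. The lower bound applies to every sampler, including those that know the graph. For the Laplacian, it persists to leading order in $K$ on connected graphs with stationary features.

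At the *network* level (Section IV), we obtain the same triangular number $c(c+1)/2$ for retaining $c$ node classes, provided the target has at least $Cc^9$ of them. Without this proviso, we prove a polynomial bound independent of graph size, depth, and width. Section V then shows that maximizing trace and rank can destroy almost all convolutional expressivity.

Our tools have established origins. Lemma 3 collects facts in the style of Alon and Füredi [10] and of Linial and Radhakrishnan [11]. Lemmas 8 and 10 adapt the control graphs and the structural decomposition of [9, Sec. 3]. The new steps are the degree count for convolutions, the passage from node degrees to colors at unbounded depth, and the exact accounting of sampled nodes.

## II. Preliminary Background

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, adjacency matrix $\mathbf A$, combinatorial Laplacian $\mathbf L_c$, and features $\mathbf X\in\mathbb R^{n\times d}$. Write $\mathcal N(u)$ for the neighborhood of $u$, and $\delta(u,v)=\mathcal N(u)\triangle\mathcal N(v)$. A *sample* $U\subseteq V$ yields the induced subgraph $G[U]$ with features $\mathbf X_U$. Its shift $\mathbf S_U$ is the adjacency matrix or the combinatorial Laplacian of $G[U]$, with the same choice for all $U$.

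The *stationary model* of [1] sets $\mathbf X=h(\mathbf L_c/n)\mathbf X_0$, where $\mathbf X_0$ has independent centered Gaussian entries of variance $1/d$. If $h$ has no zero on $[0,1]$, then $\mathbf X$ has a density. We assume this model only where stated.

### A. Expressivity of Convolutions and Networks

**Definition 1** (Convolutional expressivity). Let
$$\kappa_K(U)=\operatorname{rank}\,[\mathbf X_U,\ \mathbf S_U\mathbf X_U,\ \ldots,\ \mathbf S_U^{K-1}\mathbf X_U]. \tag{1}$$

This is the dimension of the space of outputs $\sum_{j<K}\mathbf S_U^j\mathbf X_U\mathbf a_j$ with taps $\mathbf a_j\in\mathbb R^d$. For $d=1$ it is the quantity bounded in [1, Prop. 2]. It equals $dK$ precisely when the output determines the taps, and it is unchanged by rescaling the shift.

Let $\boldsymbol\Pi_\lambda$ be the eigenprojections of $\mathbf S_U$, with ranks $m_\lambda$. The columns in (1) lie in the span of the columns of the matrices $\boldsymbol\Pi_\lambda\mathbf X_U$, so
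$$\kappa_K(U)\le\sum_\lambda\min\{m_\lambda,d\}. \tag{2}$$
For $d=1$, call $\lambda$ *excited* if $\boldsymbol\Pi_\lambda\mathbf X_U\ne\mathbf 0$. By Vandermonde's determinant, $\kappa_K(U)$ is then the smaller of $K$ and the number of excited eigenvalues.

Color refinement starts from $\chi^0(u)=\mathbf X_{u,:}$. It defines $\chi^{t+1}(u)$ as the pair formed by $\chi^t(u)$ and the multiset of values $\chi^t(v)$ over the neighbors $v$ of $u$. The *color* of $u$ is the whole sequence $(\chi^t(u))_{t\ge0}$, so colors can be compared across graphs.

**Definition 2** (Network expressivity). Let $w(U)$ be the number of colors of $(G[U],\mathbf X_U)$.

Message-passing GNNs give equal embeddings to nodes of equal color, and on any given graph some such network separates all colors [3], [4]. Thus $w(U)$ is the largest number of distinct node embeddings attainable on the sample.

A partition is *equitable* if any two nodes in the same class have equal features and equally many neighbors in each class. We use two standard facts. The color classes form the coarsest equitable partition. The color of a node determines the number of walks of each length starting there, and the set of colors in its connected component.

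### B. Problem Statement

We seek the smallest budget $k$ such that every target has a sample of at most $k$ nodes with prescribed expressivity. The sample may depend on both $G$ and $\mathbf X$. Lower bounds therefore apply in particular to feature-only samplers.

## III. Convolutional Expressivity via Low-Degree Polynomials

We identify a sample $U$ with its indicator vector $\mathbf 1_U\in\{0,1\}^V$.

**Lemma 3** (Nonvanishing on the cube).

(a) A real polynomial of degree at most $D$ that is nonzero somewhere on $\{0,1\}^m$ is nonzero at a point of $\{0,1\}^m$ with at most $D$ ones.

(b) Suppose each of $D$ affine functions is a nonzero constant or depends on at least $2D$ coordinates. Then all of them are nonzero at some common point of $\{0,1\}^m$.

*Proof.* (a) Make the polynomial multilinear using $z_i^2=z_i$, and take an inclusion-minimal monomial with nonzero coefficient. At the indicator of that monomial, the polynomial equals this coefficient.

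(b) Choose $\mathbf z$ at which the largest number of the functions are nonzero, and suppose that one function $\ell$ vanishes there. There is a set $T$ of $D$ coordinates whose flips all change $\ell$ strictly in the same direction. The product $f$ of the functions that are nonzero at $\mathbf z$ has degree at most $D-1$.

Fix the coordinates outside $T$, and apply (a) with the origin placed at the point where all of $T$ is flipped. This gives a point where $f\ne0$ and at least one coordinate of $T$ is flipped. There $\ell\ne0$ as well, a contradiction. ∎

**Theorem 4** (Exact budget for convolutions). Let $d,K\ge1$ and $\beta=dK(K+1)/2$. The following hold for both the adjacency and the Laplacian shift.

(a) Every $(G,\mathbf X)$ has a sample with $|U|\le\beta$ and $\kappa_K(U)\ge\kappa_K(V)$.

(b) For every $n\ge\beta$, some $n$-node $(G,\mathbf X)$ has $\kappa_K(V)=dK$, while $\kappa_K(U)<dK$ whenever $|U|<\beta$.

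*Proof.* (a) According to the choice of shift, define $\mathbf S(\mathbf z)$ by
$$[\mathbf S(\mathbf z)\mathbf y]_i=\sum_vA_{iv}z_vy_v\qquad\text{or}\qquad[\mathbf S(\mathbf z)\mathbf y]_i=\sum_vA_{iv}z_v(y_i-y_v).$$
The entries of $\mathbf S(\mathbf z)^j\mathbf X$ have degree at most $j$ in $\mathbf z$. Since $[\mathbf S(\mathbf 1_U)\mathbf y]_U=\mathbf S_U\mathbf y_U$, induction gives $[\mathbf S(\mathbf 1_U)^j\mathbf X]_U=\mathbf S_U^j\mathbf X_U$.

Let $\kappa=\kappa_K(V)$, which we may assume is positive. Choose a nonsingular $\kappa\times\kappa$ submatrix of the matrix in (1) for the full graph. Let $R$ be its row set, and let its columns come from the powers $j_1,\ldots,j_\kappa$. Each power occurs at most $d$ times. Let $\mathbf M(\mathbf z)$ be the corresponding submatrix formed with $\mathbf S(\mathbf z)$, and set
$$f(\mathbf z)=\det\mathbf M(\mathbf z)\prod_{i\in R}z_i. \tag{3}$$
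Then $f(\mathbf 1_V)\ne0$ and
$$\deg f\le\sum_{a=1}^{\kappa}(j_a+1)\le d(1+\cdots+K)=\beta.$$
By Lemma 3(a), $f(\mathbf 1_U)\ne0$ for some $|U|\le\beta$. For any $U$ with $f(\mathbf 1_U)\ne0$, we have $R\subseteq U$, and $\mathbf M(\mathbf 1_U)$ is a nonsingular submatrix of the matrix in (1). Hence $\kappa_K(U)\ge\kappa$.

(b) First let $d=1$, and take disjoint cliques of sizes $1,\ldots,K$.

For the adjacency shift, use the all-ones signal. A sampled clique of size $s$ excites only the eigenvalue $s-1$. Thus $K$ eigenvalues are excited if and only if every node is kept.

For the Laplacian, put the value one on the singleton and a nonzero zero-sum signal on each other clique. The full graph excites $0,2,3,\ldots,K$, and the spectrum of every sample lies in this set. An eigenvalue $s\ge2$ occurs only if some sampled clique has size $s$. Obtaining $K,K-1,\ldots,2$ therefore forces all nontrivial cliques to be kept whole. The eigenvalue zero is then excited only if the singleton is kept too.

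For general $d$, take $d$ disjoint copies, with the $i$th feature supported on the $i$th copy. The ranks add over the copies. Finally, pad with isolated nodes carrying zero features. ∎

For $d=1$, a budget of $k$ nodes thus guarantees about $\sqrt{2k}$ dimensions, when the target has that many, and no more in the worst case. The rank bound allows $k$.

### A. Connected Graphs with Stationary Features

The lower bound does not rely on specially chosen signals or on a loss of rank.

**Proposition 5.** Let $K\ge5$ and $d\ge1$, and use the Laplacian shift. There is a connected graph with the following properties.

(a) It has samples of every size $1\le k\le n$ with Laplacian rank $k-1$.

(b) Under the stationary model with any $h$ that has no zero, $\kappa_K(V)=dK$ almost surely.

(c) For every $\mathbf X$, $\kappa_K(U)=dK$ implies $|U|\ge d(K-1)(K-4)/2$.

*Proof.* Take $d$ disjoint stars on $s$ nodes for each $s=2,\ldots,K+1$, and add an apex adjacent to all other nodes. Samples containing the apex are connected, which gives (a).

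An $s$-node star has Laplacian eigenvalues $0$ and $s$, together with $1$ repeated $s-2$ times. Adding an apex increases all eigenvalues by one, except for a single zero, and creates one more eigenvalue. The full graph therefore has $K$ eigenvalues $3,\ldots,K+2$ of multiplicity at least $d$.

Choose $d$ orthonormal eigenvectors for each, and let column $i$ of $\mathbf X$ be the sum of the $i$th ones. This $\mathbf X$ gives rank $dK$ in (1). Some minor of that order is thus a nonzero polynomial in $\mathbf X$, which proves (b).

Apart from the apex, a sample consists of isolated nodes and $n_s$ stars of each size $s\ge2$. By (2),
$$\kappa_K(U)\le2+2d+\sum_{s\ge2}\min\{n_s,d\}.$$
If $\kappa_K(U)=dK$, the sum is at least $d(K-4)$. Hence $|U|\ge d\sum_{s=2}^{K-3}s=d(K-1)(K-4)/2$. ∎

### B. Sampling Algorithm and Computational Complexity

A sample as in Theorem 4(a) can be found by repeated halving. Start with $U=V$. While $|U|>\beta$, draw a uniformly random subset $U'\subseteq U$. Replace $U$ by $U'$ if $|U'|\le(|U|+\beta)/2$ and $\kappa_K(U')\ge\kappa_K(V)$.

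**Proposition 6.** This procedure uses at most $2^{\beta+1}\lceil\log_2n\rceil$ trials in expectation.

*Proof.* Form the polynomial (3) for the current graph $G[U]$ and make it multilinear. Let $T$ index a monomial of maximum degree, so $|T|\le\beta$. With probability at least $1/2$, at most half of $U\setminus T$ is kept, and then the size test is passed.

Fixing the variables outside $T$ leaves the coefficient of that monomial unchanged. The conditional probability that $f(\mathbf 1_{U'})\ne0$ is therefore at least $2^{-\beta}$. Each successful trial at least halves $|U|-\beta$. ∎

## IV. Network Expressivity via Color Refinement

Deep nonlinear networks can distinguish nodes through functions of very high degree in $\mathbf z$, so the degree count in (3) no longer applies. Nevertheless, the same triangular number appears.

**Theorem 7** (Budget for message-passing networks). There is an absolute constant $C$ such that the following hold for every integer $c\ge2$.

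(a) If $w(V)\ge Cc^9$, some sample has $|U|\le c(c+1)/2$ and $w(U)\ge c$.

(b) If $w(V)\ge c$, some sample has $|U|\le Cc^9$ and $w(U)\ge c$.

(c) For every $m\ge c$, there is a connected graph with constant features and $w(V)=m$ in which $w(U)\ge c$ implies $|U|\ge c(c+1)/2$.

*Proof.* For (c), take the complete multipartite graph with parts of sizes $1,\ldots,m$. In any sample, nodes in parts of different sampled sizes have different degrees. Nodes in parts of equal sampled size are related by an automorphism. Hence $w(U)$ is the number of distinct positive sampled part sizes, which proves (c). Parts (a) and (b) are proved in the Appendix. ∎

The difficulty is that $w$ is not monotone, since adding nodes can merge colors. The next lemma identifies additions that are safe. Call $(G,\mathbf X)$ *poor* if no sample with at most $c(c+1)/2$ nodes has $w(U)\ge c$.

**Lemma 8** (Anchoring). Let $(G,\mathbf X)$ be poor. Let $W,F\subseteq V$ be disjoint, and suppose that $|\delta(u,v)\cap F|$ is zero or at least $c(c-1)$ for all $u,v\in W$. Define the *profile* of $u\in W$ as
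$$\big(|\mathcal N(u)\cap W|,\ \mathcal N(u)\cap F\big).$$

(a) There are fewer than $c$ distinct profiles.

(b) Let $D$ count the unordered pairs of profiles with different second entries. There is $B\subseteq F$ with $|B|\le D$ such that the color classes of $G[W\cup B]$, restricted to $W$, form an equitable partition of $G[W]$. Nodes in the same restricted class have the same neighbors in $F$.

*Proof.* No induced subgraph has $c$ nodes $u_1,\ldots,u_c$ of distinct degrees. Otherwise the polynomial
$$\prod_{i=1}^cz_{u_i}\prod_{i<j}\Big(\sum_v(A_{u_iv}-A_{u_jv})z_v\Big)$$
would be nonzero somewhere on the cube. Its degree is at most $c(c+1)/2$, so Lemma 3(a) would contradict poorness.

The degree of $u\in W$ in $G[W\cup B]$ is an affine function of $\mathbf 1_B$, determined by the profile of $u$. For two distinct profiles, the difference of these functions is a nonzero constant or depends on at least $2\binom c2$ coordinates. By Lemma 3(b), any collection of at most $c$ profiles receives distinct degrees for some $B$. This proves (a), and shows that all profiles can be separated at once.

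Only $D$ of the differences are nonconstant. Applying Lemma 3(a) to their product gives a separating set with $|B|\le D$. Nodes of $W$ with equal color in $G[W\cup B]$ then have equal profiles, and hence the same neighbors in $F\supseteq B$. Subtracting their common neighbors in $B$ from their neighbor counts in each color class proves equitability. ∎

## V. Case Study on Threshold Graphs

We now compare the proxies with expressivity on an explicit family. For even $n$, let $T_n$ have nodes $1,\ldots,n$, with $i<j$ adjacent exactly when $j$ is even. The *variance rule* of [1] ranks nodes by $(\mathbf X\mathbf X^\top)_{ii}$. It keeps the $k$ largest scores if $h^2$ is increasing, and the $k$ smallest if $h^2$ is decreasing.

**Theorem 9** (Optimal proxies with collapsed expressivity). Fix $0<\gamma<1/2$ and let $k=\lfloor\gamma n\rfloor$. Let $\mathbf X$ be stationary on $T_n$ with $d/\log n\to\infty$. Assume that the fixed filter $h$ is continuous and has no zero on $[0,1]$, and that $h^2$ is strictly monotone. Compute $\kappa_K$ with the Laplacian shift and any single column of $\mathbf X$ as input. With probability tending to one:

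(a) The sample chosen by the variance rule has Laplacian trace $k(k-1)$ and rank $k-1$, the largest values possible for a $k$-node graph. It has $\kappa_K\le2$ for every $K$.

(b) A uniformly random $k$-node sample has $\kappa_K=K$ for every $K\le k/3$.

*Proof.* (a) Let $\mathbf L=\mathbf L_c/n$. The spectral measure of $\mathbf L$ at node $i$ has mean $\deg(i)/n$ and variance $\deg(i)/n^2\le1/n$. Uniform continuity gives $[h^2(\mathbf L)]_{ii}=h^2(\deg(i)/n)+o(1)$, uniformly in $i$. The score of $i$ is distributed as this diagonal entry times $\chi_d^2/d$. A chi-square tail bound and a union bound yield
$$\max_i\big|(\mathbf X\mathbf X^\top)_{ii}-h^2(\deg(i)/n)\big|\to0\quad\text{in probability}.$$

Odd nodes have degree at most $n/2$. An even node $j$ has degree $(n+j)/2-1$, so the last $k$ even nodes have degree at least $(1-\gamma)n$. By strict monotonicity, with probability tending to one each of these is preferred to every odd node. The sample then contains only even nodes, so it is a clique. Its only Laplacian eigenvalues are $0$ and $k$, and (2) applies.

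(b) We use the known eigenstructure of threshold graphs [12], which we verify directly. Let $u_1<\cdots<u_k$ be the sample. Its Laplacian is a sum of star Laplacians, one for each even $u_s$, joining $u_s$ to all earlier nodes.

For $t\ge2$, let $\mathbf v_t=(1,\ldots,1,1-t,0,\ldots,0)^\top$, with $t-1$ ones. Star $s$ multiplies $\mathbf v_t$ by $0$, $t$, or $1$, according as $s<t$, $s=t$, or $s>t$. If the sample has $e$ even nodes, the eigenvalue of $\mathbf v_t$ is therefore
$$\mu_t=\begin{cases}e+\#\{s<t:u_s\text{ odd}\},&u_t\text{ even},\\ e-\#\{s<t:u_s\text{ even}\},&u_t\text{ odd}.\end{cases}$$
These values are distinct over the indices $t$ for which $u_t-u_{t-1}$ is odd. Let $J$ count those indices.

A gap $u_t-u_{t-1}$ equals $g\ge1$ with probability $\binom{n-g}{k-1}/\binom nk$, which is nonincreasing in $g$. Hence $\mathbb EJ\ge(k-1)/2$. Exchanging one sampled node changes $J$ by at most four. Azuma's inequality, with the sample exposed one random node at a time, gives $\mathbb P(J<k/3)=e^{-\Omega(k)}$. The input has a density and is independent of the sample, so every eigenvalue is excited almost surely. ∎

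## VI. Discussion

### A. Implications for Node Sampling

No sampler can be guaranteed to reach the expressivity that the rank bound of [1] permits. By Proposition 5, the worst-case budget stays quadratic in $K$ even with stationary features, full knowledge of the graph, and samples of maximal rank.

Theorem 9 does not conflict with the trace analysis in [1], since the variance rule maximizes the trace there. What it shows is that expressivity depends on the number of *distinct* eigenvalues, and neither a large trace nor a large rank ensures many of them.

### B. Scope of the Results

Our measures are exact dimensions and class counts. They do not quantify conditioning or test accuracy. The upper bounds use the graph, and the search in Proposition 6 is exponential in $\beta$. Theorem 4 does not cover degree-normalized shifts.

Theorem 7 is informative when features repeat, as categorical features do, because pairwise distinct features give $w(U)=|U|$. For targets with $c\le w(V)<Cc^9$, we place the worst-case budget between $c(c+1)/2$ and $Cc^9$ but do not determine it.

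## VII. Conclusions

Expressivity can be retained by an induced subgraph whose size does not depend on the size of the target. The exact worst-case budget is $dK(K+1)/2$ for adjacency and Laplacian convolutions. It is $c(c+1)/2$ for retaining $c$ message-passing classes from targets with at least $Cc^9$ classes. These numbers mark how far guarantees for expressivity-preserving node sampling can be improved.

## Appendix: Proof of Theorem 7(a) and (b)

Both claims are immediate unless $(G,\mathbf X)$ is poor, which we assume from now on. All implied constants are absolute. We first show that, apart from a few nodes, $G$ differs from a block pattern by a graph of small degree.

**Lemma 10** (Structure of poor graphs). There exist

- sets $P\subseteq Z_0\subseteq Z_1\subseteq V$ with $|P|<c$ and $|Z_1|=O(c^5)$,
- a map $\pi:V\to P$ that fixes each node of $P$,
- a subset of $P$, whose members we call *hubs*, and
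- a symmetric $0/1$ array $(\alpha_{pq})$ indexed by the non-hubs of $P$,

such that the following hold, where $\Delta(u)=\delta(u,\pi u)\setminus Z_0$.

(S1) $|\Delta(u)|<c^2$ for all $u\in V$.

(S2) $|\delta(p,q)\setminus Z_0|\ge2c^4$ for distinct $p,q\in P$.

(S3) If $v\notin Z_1$, then $\pi v$ is not a hub, and $A_{pv}=\alpha_{p,\pi v}$ for every non-hub $p\in P$.

*Proof.* Let $P$ be a maximal set with $|\delta(p,q)|\ge c^2$ for all distinct members. Then $|P|<c$. Otherwise, taking $c$ members as $W$ and $F=V\setminus W$ would contradict Lemma 8(a). By maximality, we can choose $\pi$ fixing $P$ with $|\delta(u,\pi u)|<c^2$ for every $u$.

Start with $Z_0=P$. While a pair $p,q$ violates (S2), add $\delta(p,q)$ to $Z_0$, remove $q$ from $P$, and reassign $\pi^{-1}(q)$ to $p$. The neighborhoods of $p$ and $q$ now agree outside $Z_0$, so (S1) is preserved. After fewer than $c$ steps, (S2) holds and $|Z_0|\le c+2c^5$.

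Let $V_p=\pi^{-1}(p)\setminus Z_0$, and declare $p$ a hub if $|V_p|<4c^2$. For non-hubs $p,q$, possibly equal, let $\alpha_{pq}$ be a most frequent value of $A_{pv}$ over $v\in V_q$. Set
$$V^*=\{v\in V_q:A_{pv}=\alpha_{pq}\},\qquad Y_{pq}=\{u\in V_p:A_{qu}\ne\alpha_{pq}\}.$$
For $u\in Y_{pq}$ and $v\in V^*$ we have $A_{pv}\ne A_{qu}$, so $A_{uv}$ differs from one of them. Thus $v\in\Delta(u)$ or $u\in\Delta(v)$, and
$$|Y_{pq}|\,|V^*|<c^2\big(|Y_{pq}|+|V^*|\big).$$
Since $|V^*|\ge2c^2$, this forces $|Y_{pq}|<2c^2\le|V_p|/2$. In particular, $\alpha_{qp}=\alpha_{pq}$.

Let $Z_1$ be the union of $Z_0$, the sets $V_p$ for hubs $p$, and all sets $Y_{pq}$. Then $|Z_1|=O(c^5)$ and (S3) holds. ∎

Define a graph $H$ on $V\setminus Z_1$ by joining distinct $u,v$ when $A_{uv}\ne\alpha_{\pi u,\pi v}$. By (S3), this is equivalent to $v\in\Delta(u)$, so all degrees in $H$ are below $c^2$. The *label* of $u$ consists of its feature vector, $\pi u$, and its set of neighboring hubs. Colors in induced subgraphs of $H$ are computed with these labels as features.

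Suppose that $\pi$ is constant on a set $\Gamma\subseteq V\setminus Z_1$, and let $u\notin Z_1$. The numbers of $G$-neighbors and $H$-neighbors of $u$ in $\Gamma$ are equal if the relevant entry of $\alpha$ is zero. They sum to $|\Gamma\setminus\{u\}|$ otherwise. This gives:

(S4) For a partition of $W'\subseteq V\setminus Z_1$ into classes of constant label, equitability in $G[W']$ and in $H[W']$ are equivalent.

The next lemma contains the exact count of sampled nodes.

**Lemma 11** (Few separated sets). There is no family of $4c^3$ disjoint nonempty sets, each connected in $H$ and with no $H$-edges between them, such that either

(i) all have exactly $c$ nodes, or

(ii) all have fewer than $c$ nodes, and no color occurs in two of the subgraphs they induce in $H$.

*Proof.* Suppose such a family exists, and call its members *sources*. We construct a sample that contradicts poorness.

A *piece* is a nonempty $H$-connected subset $Q$ of a source. The *signature* of $u$ in $Q$ is $(\pi u,s)$, where
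$$s=\#\{\text{hubs adjacent to }u\}+\sum_{v\in Q,\ v\sim_Hu}(1-2\alpha_{\pi u,\pi v}). \tag{4}$$
It is determined by the color of $u$ in $H[Q]$. Since $-c<s<2c$, there are fewer than $3c^2$ signatures.

Say that a signature *occurs* in a source if it arises in some piece of that source. While some signature occurs in at least one but fewer than $c$ remaining sources, discard those sources. Each signature triggers this at most once, so at least $c^3\ge2c$ sources remain. We consider only these. Every signature that still occurs does so in at least $c$ sources.

*Step 1: Choosing pieces.* Let $r<c$ be the number of hubs. We choose $c-r$ rooted pieces from different sources, with two properties:

- The roots have distinct colors, each computed in its own piece.
- For each $p$, the $i$th chosen piece whose root lies in $\pi^{-1}(p)$ has at most $i$ nodes.

There are two stages, and we stop as soon as $c-r$ pieces are chosen.

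The first stage runs while some occurring signature is not the signature of a chosen root. It occurs in an unused source, say at $u\in Q$. If the sum in (4) equals $e$, then $u$ has $|e|$ $H$-neighbors in $Q$ that each contribute the sign of $e$. Add these to $\{u\}$ one at a time. The successive signatures of $u$ are distinct, and the last one is new. Choose the first piece in this sequence whose root signature is new. Its root color is then new as well. If $t$ earlier roots lie in $\pi^{-1}(\pi u)$, this piece has at most $t+1$ nodes.

In the second stage, take an unused source. In case (ii), also require that none of its colors is the color of a chosen root. At most $2(c-1)$ sources are excluded, so a choice exists. Pick any node $u$ in it, and grow a connected set from $\{u\}$ to the whole source, one node at a time.

The successive colors of $u$ are pairwise distinct. Indeed, a larger connected set contains every walk from $u$ in a smaller one, and also some walk that leaves the smaller one. At least one of these colors is new: in case (i) there are $c$ of them, and in case (ii) the last is new. Choose the first piece with a new root color. Only earlier roots in $\pi^{-1}(\pi u)$ can cause a repeat, so the size bound holds again.

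*Step 2: Counting nodes.* Let $W'$ be the union of the chosen pieces, and let $W$ consist of $W'$ and the hubs. For a non-hub $p$, let $t_p$ be the number of roots in $\pi^{-1}(p)$. For a hub, set $t_p=1$. Then
$$\sum_{p\in P}t_p=c,\qquad|W|\le\sum_{p\in P}\frac{t_p(t_p+1)}2\le c^2.$$

Put $F=V\setminus\big(Z_0\cup W\cup\bigcup_{u\in W}\Delta(u)\big)$. For $u\in W$ we have $\mathcal N(u)\cap F=\mathcal N(\pi u)\cap F$. For distinct $p,q\in P$, (S1) and (S2) give
$$|\delta(p,q)\cap F|\ge2c^4-c^2|W|\ge c^4.$$
Hence Lemma 8 applies, and two profiles have the same second entry exactly when their nodes have the same value of $\pi$.

There are no $H$-edges between the pieces. A node of $W'$ with signature $(p,s)$ therefore has degree
$$s+\sum_{v\in W'}\alpha_{p,\pi v}-\alpha_{pp}$$
in $G[W]$. Thus two nodes of $W'$ have equal profiles exactly when they have equal signatures. Each hub has a profile of its own.

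If all pieces came from the first stage, there would be at least $c$ profiles, contrary to Lemma 8(a). So the first stage exhausted all occurring signatures. Consequently, for each $p$, the nodes of $W\cap\pi^{-1}(p)$ have at most $t_p$ profiles. Fix any order on $P$. Lemma 8(b) provides $B$ with $|B|\le\sum_{p<q}t_pt_q$, and
$$|W\cup B|\le\sum_p\frac{t_p(t_p+1)}2+\sum_{p<q}t_pt_q=\frac{c(c+1)}2.$$

*Step 3: Counting colors.* By Lemma 8(b), the colors of $G[W\cup B]$ induce an equitable partition of $G[W]$ with $\pi$ constant on each class. Each hub is therefore a singleton class, and so the classes within $W'$ have constant label. By (S4), they form an equitable partition of $H[W']$.

This graph is the disjoint union of the pieces, in which the roots have distinct colors. The roots thus lie in distinct classes. Together with the hubs, they give $w(W\cup B)\ge c$, contradicting poorness. ∎

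We can now complete the argument.

*Proof of Theorem 7(a) and (b).* Take a maximal family of disjoint $H$-connected $c$-node sets with no $H$-edges between them. By Lemma 11(i), it has fewer than $4c^3$ members. Let $Z_2$ consist of their nodes and all $H$-neighbors of those nodes, so $|Z_2|\le4c^6$. By maximality, every component of $H-Z_2$ has fewer than $c$ nodes. Call these components *blocks*.

Let $Z$ consist of $Z_1\cup Z_2$ and all blocks that meet $\Delta(u)$ for some $u\in Z_1\cup Z_2$. Then
$$|Z|\le(1+c^3)\,|Z_1\cup Z_2|=O(c^9).$$
For $u$ in a block, $\Delta(u)$ lies in the union of that block and $Z_1\cup Z_2$. Therefore any set $W$ formed from $Z$ by adding zero or more whole blocks satisfies
$$\Delta(u)\subseteq W\quad\text{for all }u\in W. \tag{5}$$

(a) Partition $V$ into the singletons of $Z$ and the color classes of $H[V\setminus Z]$. For $u\in Z$ and $v\notin Z$, (5) gives $A_{uv}=A_{\pi u,v}$. This value is determined by the label of $v$, directly if $\pi u$ is a hub and by (S3) otherwise. Together with (S4), this shows that the partition is equitable for $G$.

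Two blocks have equal or disjoint sets of colors. By Lemma 11(ii), fewer than $4c^3$ different such sets occur, and each has fewer than $c$ colors. Hence every poor graph satisfies
$$w(V)\le|Z|+4c^4=O(c^9).$$
This proves (a) for a sufficiently large $C$.

(b) Choose $c$ nodes with distinct colors in $G$. Let $W$ consist of $Z$ and the blocks containing any of these nodes. While some $p,q\in P$ satisfy $0<|\delta(p,q)\setminus W|<c^2$, add all blocks that meet $\delta(p,q)\setminus W$. Each pair triggers this at most once and adds at most $c^3$ nodes. Thus $|W|=O(c^9)$ at termination.

Let $F=V\setminus W$. By (5), $\delta(u,v)\cap F=\delta(\pi u,\pi v)\cap F$ for $u,v\in W$. This set is empty or has at least $c^2$ elements. Lemma 8 gives a set $B$ with $|B|\le\binom c2$. The colors of $G[W\cup B]$ induce an equitable partition of $G[W]$, in which nodes of the same class have identical neighbors outside $W$.

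Adding the nodes of $F$ as singletons therefore yields an equitable partition of $G$. It refines the color partition of $G$, so it separates the $c$ chosen nodes. Hence $w(W\cup B)\ge c$ and $|W\cup B|=O(c^9)$, which proves (b). ∎
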